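# On the Number of Local Minima of Polynomial Programs with No Other Kuhn–Tucker Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a nonlinear program whose feasible set is connected, whose active constraint gradients are linearly independent, and whose Kuhn–Tucker points are all strict local minima. Lucidi proved that, under a boundedness assumption, it has only one Kuhn–Tucker point. We study what survives when boundedness alone is removed and the data are polynomials of degree at most $d$ in $n$ variables.

First we show that, for fixed numbers of variables and constraints, there are $O(d^{n-1})$ Kuhn–Tucker points. For every $n\ge2$ this order is attained on a box with a single missing bound. On such sets, with $d=8$ and $n$ variable, it is co-NP-hard to decide whether a given Kuhn–Tucker point is a global minimum.

Then we prove that, for the two-dimensional box with one missing bound, the largest number of Kuhn–Tucker points is $d/2-\sqrt d+O(d^{1/4})$. It equals $1+(\sqrt d-1)^2/2$ when $d\geq 9$ is an odd square. The construction also gives polynomials on the plane with $d-O(\sqrt d)$ local minima and no other critical point, which is asymptotically optimal.

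**Key words.** Constrained global optimization, global optimality, strict local minima, polynomial optimization, critical points at infinity.

## 1. Introduction

We are concerned with the problem

$$\text{minimize } f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0, \tag{P}$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^q$ are continuously differentiable. Its feasible set is denoted by $\mathcal F$.

By means of an exact penalty function, Lucidi [1, Theorem 3] extended to Problem (P) a global optimality condition of Gabrielsen [2]. Suppose that $\mathcal F$ is connected, that the active gradients are linearly independent, that every Kuhn–Tucker (K–T) point is a strict local minimum, and that a certain open perturbation of $\mathcal F$ is bounded. Then there is only one K–T point, and it is the global minimum. Related statements follow from Morse theory [3] and from mountain pass arguments [4].

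Boundedness cannot simply be omitted. The only critical point of a polynomial may be a local minimum which is not global [5, 6], and the classical example

$$(x^2y-x-1)^2+(x^2-1)^2 \tag{1}$$

has two minima and no other critical point. Robertson constructed polynomials of degree $d$ on the plane with about $d/4$ minima and no other critical point (see [8]), and Sontag [9] showed that the positions of the minima can be prescribed. Adding copies of such examples in separate variables gives a number of minima of order $d^{\lfloor n/2\rfloor}$. We know of no published example of larger order.

Upper bounds for unconstrained problems come from the index of the gradient. In the plane this index is at most $\max\{1,d-3\}$ [8] (see also [7, 10]), and in $\mathbb R^n$ it is $O(d^{n-1})$ [11]. The examples of index about $d/3$ in [7, 8] have both maxima and minima.

In this paper we measure how much the remaining hypotheses of [1] restrict a polynomial problem. The boundedness assumption holds if all the variables are bounded, so a minimal departure from it is the set

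$$\mathcal B_n:=[-1,1]^{n-1}\times[0,\infty).$$

Let $M_n(d)$ be the largest number of K–T points on $\mathcal B_n$ of a polynomial of degree at most $d$ whose K–T points are all strict local minima.

Our first result is a bound of order $d^{n-1}$ for arbitrary polynomial constraints satisfying the remaining hypotheses, together with the estimates

$$2\left\lfloor\frac{d-2}{6}\right\rfloor\left\lfloor\frac{d-2}{2}\right\rfloor^{n-2}\le M_n(d)\le(d+1)^{n-1}\qquad(n\ge2,\ d\ge8).$$

An unrestricted polynomial can have of the order of $d^n$ strict local minima on a box. Hence the hypothesis on the K–T points, which reduces this number to one on a full box, saves just one power of $d$ when a bound is missing.

Our second result is sharp for $n=2$. We prove that

$$M_2(d)\le1+\tfrac12\Big(\sqrt{d+\tfrac12}-1\Big)^2 .$$

The integer part of this bound is attained for infinitely many $d$, and the bound is attained up to $O(d^{1/4})$ for all $d$. The extremal polynomials also raise Robertson's $d/4$ to the optimal $(1-o(1))d$.

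Section 2 contains the facts on level sets that we need. Section 3 deals with $n$ variables and Section 4 with two. The results quoted from the literature are stated in the Appendix.

## 2. The Level Sets of the Objective Function

A feasible point $x$ is a *K–T point* if $\nabla f(x)+\nabla g(x)\lambda+\nabla h(x)\mu=0$ for some $\mu$ and some $\lambda\ge0$ with $\lambda'g(x)=0$. We put $I_0(x):=\{i:g_i(x)=0\}$. The hypotheses retained from [1] are the following.

ASSUMPTION H1. *The set $\mathcal F$ is nonempty and connected.*

ASSUMPTION H2. *At each $x\in\mathcal F$, the vectors $\nabla g_i(x)$, $i\in I_0(x)$, and $\nabla h_1(x),\dots,\nabla h_q(x)$ form a linearly independent family.*

ASSUMPTION H3. *All the K–T points of Problem (P) are strict local minima.*

For a closed set $X\subseteq\mathbb R^n$ we write

$$X(c):=\{x\in X:f(x)<c\},\qquad X[c]:=\{x\in X:f(x)\le c\}.$$

If $X$ is locally path-connected, the components of $X(c)$ are path-connected and open in $X$.

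Let $p\in X$ and $c=f(p)$. We say that $p$ is *$r$-sided* if it has an open neighborhood $V$ in $X$ such that $V\cap X[c]$ lies in the closure of $X(c)$ and $V$ meets at most $r$ components of $X(c)$. Such a point is not a local minimum.

The next three propositions are forms of the usual mountain pass argument which require no nondegeneracy.

PROPOSITION 1. *Under Assumption H2, the set $\mathcal F$ is locally path-connected, and every feasible point which is not a K–T point is 1-sided.*

*Proof.* Let $p\in\mathcal F$. Complete the active constraints to a system of $C^1$ coordinates centered at $p$. In these coordinates $\mathcal F$ coincides near $0$ with a convex cone $C$, a product of lines, half-lines and points. This proves the first assertion.

If $p$ is not a K–T point, then $\nabla f(0)'v<0$ for some $v\in C$. Hence $\nabla f(\xi)'w<0$ for all $\xi$ in a small ball $B$ about $0$ and all $w$ near $v$. Fix $\delta>0$ with $\delta v\in B$. For every $\xi\in C$ close enough to $0$, the segment from $\xi$ to $\delta v$ lies in $C\cap B$, and $f$ decreases strictly along it. Both requirements of the definition follow. □

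PROPOSITION 2. *Let Assumptions H1–H3 hold, and let $x_1,\dots,x_N$ be distinct K–T points, with $N\ge2$. Then there are numbers $c_i>f(x_i)$ such that the components $U_i$ of $\mathcal F(c_i)$ containing $x_i$ are pairwise disjoint and unbounded.*

*Proof.* For $c>f(x_i)$ let $U_i(c)$ be the component of $\mathcal F(c)$ containing $x_i$, and put

$$c_i:=\inf\{c: x_j\in U_i(c)\text{ for some }j\ne i\}.$$

This number is finite because $\mathcal F$ is path-connected, and it exceeds $f(x_i)$ because $x_i$ is a strict local minimum.

The set $U_i:=U_i(c_i)$ contains no other $x_j$, since the maximum of $f$ on a path in $U_i$ is less than $c_i$. If $U_i$ met $U_j$, with $i\neq j$ and $c_i\le c_j$, we would have $x_i\in U_i\subseteq U_j$. So the sets are disjoint.

Suppose that the closure $D$ of $U_i$ is compact. A point $p\in D\setminus U_i$ satisfies $f(p)=c_i$ and is not a local minimum. By Assumption H3 it is not a K–T point, and so it is 1-sided. The corresponding neighborhood $V$ meets $U_i$, whence $V\cap\mathcal F(c_i)\subseteq U_i$ and $V\cap\mathcal F[c_i]\subseteq D$. Thus $D$ is open in $\mathcal F[c_i]$ and contains no $x_j$ with $j\neq i$.

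Choose $\delta>0$ smaller than the distance from $D$ to these points and to the closed set $\mathcal F[c_i]\setminus D$. On the compact set $\{x\in\mathcal F:\operatorname{dist}(x,D)=\delta\}$ we have $f\ge c$ for some $c>c_i$. Then $U_i(c)$ stays within distance $\delta$ of $D$ and contains no other $x_j$. This contradicts the definition of $c_i$. □

When $\mathcal F$ is bounded, Proposition 2 gives back the uniqueness statement of [1].

PROPOSITION 3. *Let $X$ be compact, connected and locally path-connected. Suppose that all its points are 1-sided, except for a finite set $\mathcal M$ of strict local minima and a finite set $\mathcal S$ of 2-sided points. Then $|\mathcal M|\le1+|\mathcal S|$.*

*Proof.* Call two points of $\mathcal M$ equivalent at level $c$ if they coincide or lie in the same component of $X(c)$. Let $\nu(c)$ be the number of classes. The function $\nu$ decreases from $|\mathcal M|$ to $1$, and it is left-continuous because paths are compact. It is therefore enough to prove that $\nu(c)-\nu(c+)\le|\mathcal S_c|$, where $\mathcal S_c:=\mathcal S\cap f^{-1}(c)$.

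Each component of $X(c)$ contains a minimizer of $f$ over its closure, and hence a point of $\mathcal M$. So there are finitely many components, say $s$. The set $X[c]$ is the union of their closures and of the points of $\mathcal M_c:=\mathcal M\cap f^{-1}(c)$, which are isolated in $X[c]$.

Two closures can meet only at a point of $\mathcal S_c$, and such a point lies in at most two of them. Hence $X[c]$ has finitely many components, at least $s+|\mathcal M_c|-|\mathcal S_c|$ in number, and each contains a point of $\mathcal M$. By compactness they lie in distinct components of $X(c')$ for $c'>c$ close to $c$. The points of $\mathcal M$ with $f>c$ still form classes by themselves. Since $\nu(c)=s+|\mathcal M\cap\{f\geq c\}|$, the assertion follows. □

## 3. The Number of K–T Points in $n$ Variables

Proposition 2 allows us to count the K–T points on a set of dimension at most $n-1$.

THEOREM 1. *Let $f$ and the components of $g$ and $h$ be polynomials of degree at most $d$, with $d\ge2$, and let Assumptions H1–H3 hold. Then the number of K–T points is at most*

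$$\max\left\{1,\ 2\binom{m+n}{n-q-1}d^{\,n-1}\right\}.$$

*Moreover, $M_n(d)\le(d+1)^{n-1}$.*

*Proof.* Let $x_1,\dots,x_N$ be distinct K–T points, with $N\ge2$, and let $U_i$ and $c_i$ be given by Proposition 2. By Assumption H2, the sets $\mathcal F_I:=\{x\in\mathcal F:I_0(x)=I\}$ are smooth manifolds. By Sard's theorem there is $R>\max_i\|x_i\|$ such that $R^2$ is a regular value of $\|x\|^2$ on each of them.

Put $\Sigma:=\{x\in\mathcal F:\|x\|=R\}$. Every nonempty set $\Sigma\cap\mathcal F_I$ is a manifold, defined locally by $r=|I|+q+1$ equations with independent gradients.

Each $U_i$ meets $\Sigma$, because it is connected, unbounded and contains $x_i$. We have $f<c_i$ on $U_i$ and $f=c_i$ on $\bar U_i\setminus U_i$. Hence, for small $a\in\mathbb R^n$, the function $f_a(x):=f(x)+a'x$ attains its minimum over $\bar U_i\cap\Sigma$ at a point of $U_i$. This gives $N$ distinct local minima of $f_a$ on $\Sigma$.

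By Theorem A we can choose $a$ so that all the critical points of $f_a$ on the manifolds $\Sigma\cap\mathcal F_I$ are nondegenerate. Each of the $N$ points then yields a nonsingular solution of the corresponding Lagrange system. This system has $r$ equations in $x$ alone, of degrees at most $d,\dots,d,2$. Its other $n$ equations have degree at most $d-1$ in $x$ and at most $1$ in the $r$ multipliers. By Theorem B it has at most

$$2d^{\,r-1}\binom nr(d-1)^{n-r}\le2\binom nr d^{\,n-1}$$

nonsingular solutions. We sum over $I$ and use the identity $\sum_s\binom ms\binom n{s+q+1}=\binom{m+n}{n-q-1}$.

For $\mathcal F=\mathcal B_n$ we take instead $\Sigma=[-1,1]^{n-1}\times\{R\}$. A face of dimension $j$ carries at most $(d-1)^j$ nondegenerate critical points. Therefore

$$N\le\sum_j\binom{n-1}j2^{n-1-j}(d-1)^j=(d+1)^{n-1}.\qquad\square$$

For the lower bound we use the substitution behind example (1), which sends to infinity the critical points lying on the hyperplane $x=0$. We arrange that all the unwanted critical points, of whatever index, lie on this hyperplane.

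We write the points of $\mathcal B_n$ as $(x,z,y)$, with $x\in[-1,1]$, $z\in\mathcal C:=[-1,1]^{n-2}$ and $y\ge0$. Let $T_a$ be the Chebyshev polynomial of degree $a\ge1$, and put

$$\phi(x):=2x^4-\tfrac23x^3-\tfrac12x^2,\qquad\text{so that}\quad\phi'(x)=x(8x^2-2x-1).$$

PROPOSITION 4. *Let $W(z)$ be a polynomial which is nonnegative on $\mathcal C$. Suppose that exactly $L$ of its K–T points on $\mathcal C$ satisfy $W<1$, and that these are interior points with $W<1/2$ and positive definite Hessian. Then*

$$f(x,z,y):=(1+x^2)\big[T_a(3+x-x^2y)^2+W(z)\big]+\phi(x) \tag{2}$$

*has exactly $2aL$ K–T points on $\mathcal B_n$. All of them are interior points with positive definite Hessian. (For $n=2$ we take $W=0$ and $L=1$.)*

*Proof.* Put $u:=3+x-x^2y$ and $G:=T_a^2$. We have $G'>0$ on $[1,\infty)$. The critical points of $G$ lie in $(-1,1)$. They are the $a$ zeros of $T_a$, where $G''>0$, and points where $G=1$.

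Let $(x,z,y)$ be a K–T point. At $x=0$ we would have $f_x=G'(3)>0$, so $x\ne0$. At $y=0$ we would have $f_y=-x^2(1+x^2)G'(3+x)<0$, so $y>0$ and $G'(u)=0$. Moreover, $z$ is a K–T point of $W$. With $\omega:=G(u)+W(z)\ge0$ we obtain

$$f_x=x(8x^2-2x-1+2\omega).$$

At $x=\pm1$ this has the sign of $x$, which the K–T conditions exclude. Hence

$$x=\big(1\pm\sqrt{9-16\omega}\big)/8. \tag{3}$$

Thus $\omega<1$. So $u$ is a zero of $T_a$, and $z$ is one of the $L$ points in the statement.

Conversely, for such $u$ and $z$ we have $0\le\omega<1/2$. Formula (3) gives one value in $[-1/4,0)$ and one in $(1/4,1/2]$, and each determines $y=(3+x-u)/x^2>0$. These points are stationary. In the local coordinates $(x,u,z)$ the Hessian is block diagonal, with the positive definite blocks $x(16x-2)$, $(1+x^2)G''(u)$ and $(1+x^2)\nabla^2W(z)$. □

THEOREM 2. *For every $n\ge2$ and $d\ge8$ there is a polynomial of degree at most $d$ with exactly*

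$$2\left\lfloor\frac{d-2}{6}\right\rfloor\left\lfloor\frac{d-2}{2}\right\rfloor^{n-2}$$

*K–T points on $\mathcal B_n$. All of them are interior local minima with positive definite Hessian, and exactly half of them are global. The polynomial has no other critical point in $\mathbb R^n$.*

*Proof.* Apply Proposition 4 with $a=\lfloor(d-2)/6\rfloor$, $b=\lfloor(d-2)/2\rfloor$ and $W(z)=\sum_iT_b(z_i)^2$, so that $L=b^{n-2}$. The degree of (2) is at most $\max\{6a+2,2b+2\}\le d$.

The K–T points have $\omega=0$ and $x\in\{1/2,-1/4\}$. Their values are $\phi(1/2)=-1/12=\min\phi$ and $\phi(-1/4)=-5/384$, while $f\ge\phi$ everywhere. The computation leading to (3) applies also to unconstrained critical points, which proves the last assertion. □

Under the hypotheses of [1], a K–T point is automatically global. With one bound missing, this property is hard even to test. (For hardness results of a different kind, on functions without spurious critical points, see [12].)

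COROLLARY 1. *It is co-NP-hard to decide whether a given rational K–T point of a rational polynomial of degree 8 on $\mathcal B_n$ is a global minimum, $n$ being part of the input. This holds even if the minimum is known to be attained and Assumption H3 is known to hold.*

*Proof.* Consider a family of triples covering $\{1,\dots,r\}$. It is NP-complete to decide whether some set meets each triple in exactly one element [13, Problem LO4]. Put $n=r+3$, let $\zeta_i:=z_i+1/2\in[-1/2,3/2]$ for $i=0,\dots,r$, and define

$$W:=10^4\Big[\sum_{i=0}^r\zeta_i^2(1-\zeta_i)^2+\sum_{\{i,j,l\}}(\zeta_i+\zeta_j+\zeta_l-\zeta_0)^2\Big]+\tfrac5{16}(1-\zeta_0)^2(1+2\zeta_0),$$

where the second sum runs over the triples. Then $W\ge0$ on $\mathcal C$.

If $W<1$, then $\|\zeta-e\|_\infty<1/50$ for some 0–1 vector $e$. The linear forms in the second sum take integer values of modulus less than $1$ at $e$, so they vanish there. It follows that the gradient of $W$ vanishes at $e$.

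On the box $\|\zeta-e\|_\infty\le1/50$, the second derivative of $\zeta_i^2(1-\zeta_i)^2$ exceeds $1$, and that of the last term exceeds $-2$. So the Hessian of $W$ is positive definite on this box, and $e$ is its only K–T point there.

Hence the K–T points with $W<1$ are $e=0$, where $W=5/16$, and the solutions of the instance completed by $e_0=1$, where $W=0$. Proposition 4 applies with $a=1$ and gives a polynomial of degree 8. The point $(x,\zeta,y)=(3/8,0,24)$ is one of its K–T points, and the value there is positive.

If the instance has a solution, the minimum of $f$ is $-1/12$. Otherwise $W\ge5/16$ on $\mathcal C$, and so $f\ge\frac5{16}(1+x^2)+\phi(x)$. The right-hand side is smallest at $x=3/8$, so the given point is global. □

## 4. The Sharp Bound in Two Variables

We begin with the upper bound. We cut $\mathcal B_2$ along a distant line $y=R$ and count extrema on that line, much as tangencies with a large circle are counted in [8].

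Let $f(x,y)$ have degree at most $d$, satisfy Assumption H3 on $\mathcal B_2$, and have $N\ge2$ K–T points. By Theorem 1, $N$ is finite. Since $f$ has a strict local minimum, it depends on both variables, and we can write

$$f(x,y)=A(x)y^k+(\text{lower powers of }y),\qquad k\ge1,\quad A\not\equiv0,\quad\deg A\le d-k.$$

Let $a_1,\dots,a_J$ be the zeros of $A$ in $[-1,1]$, if any, and let $\mu_1,\dots,\mu_J$ be their multiplicities. Fix $\delta>0$ such that the complex discs $|x-a_j|\le\delta$ are disjoint and, apart from their centers, contain neither $\pm1$ nor a zero of $AA'$. Put $I_j:=[a_j-\delta,a_j+\delta]\cap[-1,1]$.

The components of $[-1,1]\setminus\bigcup_jI_j$ will be called *gaps*. A gap is *positive* or *negative* according to the sign of $A$ on it.

PROPOSITION 5. *For all large $R$, the polynomials $\psi:=f(\cdot,R)$ and $\theta:=f_y(\cdot,R)$ have the following properties:*

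*(a) $\psi$ is not constant, and every K–T point has $y<R$;*

*(b) $\theta$ has the sign of $A$ on the closure of each gap, and $\psi'$ has the sign of $A'$ at the points $a_j\pm\delta$;*

*(c) $I_j$ contains at most $\mu_j-1$ zeros of $\psi'$ and at most $2k-1$ distinct zeros of $\theta$;*

*(d) if $e\in\{-1,1\}$ and $\theta(e)>0$, then $\psi(e)>\psi(x)$ for every $x\in[-1,1]$ with $\psi'(x)=0$ and $\theta(x)<0$.*

*Proof.* Part (a) is clear. As $R\to\infty$ we have $\psi'/R^k\to A'$ and $\theta/R^{k-1}\to kA$, uniformly on compact subsets of $\mathbb C$. This gives (b) and, by Rouché's theorem, the first half of (c).

By Theorem C, for large $y$ the zeros of $f_y$ with $a_j<x\le a_j+\delta$ form finitely many disjoint continuous graphs $x=\xi_i(y)$. The convergence just noted forces $\xi_i(y)\to a_j$. Hence a vertical line slightly to the right of $a_j$ meets all these graphs, at distinct points. On that line $f_y$ is a polynomial of degree exactly $k-1$, so there are at most $k-1$ graphs. The same holds to the left of $a_j$. Counting $a_j$ itself, we obtain the second half of (c).

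Again by Theorem C, for large $y$ the set $\{|x|\le1,\ f_x=0,\ f_y<0\}$ consists of finitely many $C^1$ graphs $x=\xi(y)$. Along each of them $f$ decreases with $y$, so $f$ is eventually bounded above on their union. On the other hand, the polynomial $f(e,\cdot)$ either is eventually nonincreasing or tends to $+\infty$. This proves (d). □

THEOREM 3. *For every $d\geq 2$,*

$$M_2(d)\le1+\tfrac12\Big(\sqrt{d+\tfrac12}-1\Big)^2.$$

*Proof.* Let $f$ be as above, fix $R$ as in Proposition 5, and put $X:=[-1,1]\times[0,R]$. Call $x$ a *peak* if $x\in(-1,1)$ is a local maximum of $\psi$ and $\theta(x)<0$. Call $x$ a *pit* if it is a local minimum of $\psi$ on $[-1,1]$, possibly an endpoint, and $\theta(x)<0$. For $E\subseteq[-1,1]$ let $\Delta(E)$ be the number of peaks in $E$ minus the number of pits in $E$.

First we show that

$$N\le1+\Delta([-1,1]). \tag{4}$$

By Proposition 1, applied to the rectangle $X$, the points with $y<R$ other than the $N$ minima are 1-sided. So are the points $(x,R)$ with $\theta(x)\ge0$. Indeed, if such a point were a K–T point on $X$, it would have $\theta(x)=0$ and would be a K–T point on $\mathcal B_2$, contrary to (a).

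Near a point $(x,R)$ with $\theta(x)<0$, the function $f$ decreases strictly with $y$, and $\psi$ is strictly monotone on each side of $x$. By moving nearby points vertically to the upper edge, we see that $(x,R)$ is a strict local minimum on $X$ if $x$ is a pit, is 2-sided if $x$ is a peak, and is 1-sided otherwise. Proposition 3 now gives (4).

Next we consider the gaps. A positive gap has $\Delta=0$. On a negative gap $\theta<0$ and, by (b), $\psi$ decreases as we enter the gap from an adjacent $I_j$. Its pits and peaks therefore alternate, beginning and ending with a pit, and so $\Delta=-1$.

Let $e_j$ be the number of negative gaps adjacent to $I_j$. A gap is adjacent to at most two of these intervals, so

$$N-1\le\sum_j\gamma_j,\qquad\gamma_j:=\Delta(I_j)-e_j/2. \tag{5}$$

We estimate $\gamma_j$ in two ways. The first estimate is

$$\gamma_j\le(2k-1)/2. \tag{6}$$

In a component of $\{x\in I_j:\theta(x)<0\}$ peaks and pits alternate, so $\Delta\le1$. If $\Delta=1$, the first and the last of them are peaks, and the component contains neither $1$ nor $-1$. Each of its two endpoints is then a zero of $\theta$ or borders a negative gap.

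Two components with $\Delta=1$ cannot share an endpoint. Such a point would be a local minimum of $\psi$ with $\theta=0$, and would give a K–T point with $y=R$. By (c) we conclude that $2\Delta(I_j)\le2k-1+e_j$, which is (6).

The second estimate is

$$\gamma_j\le(\mu_j-2)/2\qquad\text{whenever }\gamma_j>0. \tag{7}$$

In this case $I_j$ contains peaks $x_1<\dots<x_p$, with $p\ge1$, and $\psi'$ has at least $2p-1$ zeros in $[x_1,x_p]$. We claim that each end of $I_j$ satisfies one of the following conditions:

(i) it borders a negative gap;

(ii) $\psi'$ has a zero strictly between it and the nearest peak in $I_j$;

(iii) it is a pit.

By symmetry it suffices to consider the left end. If it borders a positive gap, then $\psi'<0$ there by (b), and (ii) holds. If it borders no gap, it is the point $-1$. Unless (ii) holds, $\psi$ then increases on $[-1,x_1]$. In that case $\theta(-1)>0$ is excluded by (d), and $\theta(-1)=0$ is excluded by (a). So (iii) holds, and the claim is proved.

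Assign to each end the first condition that it satisfies, and let $e_j,e',e''$ be the resulting counts. Their sum is $2$. By (c) we have $2p-1+e'\le\mu_j-1$. Hence

$$\gamma_j\le p-e''-e_j/2\le(\mu_j-e'-2e''-e_j)/2\le(\mu_j-2)/2,$$

which is (7).

Finally, put $\kappa:=2k+1\geq 3$ and $D:=d+1/2$. Using (7) if $\mu_j\le\kappa$ and (6) otherwise, we get $\gamma_j\le\mu_j(1/2-1/\kappa)$ for every $j$. Since $\sum_j\mu_j\le d-k=D-\kappa/2$, inequality (5) yields

$$N-1\le\Big(D-\frac\kappa2\Big)\Big(\frac12-\frac1\kappa\Big)=\frac{D+1}2-\Big(\frac D\kappa+\frac\kappa4\Big)\le\frac{D+1}2-\sqrt D.\qquad\square$$

The proof indicates the shape of an extremal polynomial. Its degree in $y$ should be about $\sqrt d$, and about $\sqrt d$ peaks should gather near each of about $\sqrt d/2$ vertical lines. The next proposition realizes this shape. The main difficulty is to create all these passes at infinity while leaving no saddle point at a finite distance.

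PROPOSITION 6. *Let $k\ge3$ be odd and let $J\ge1$. There is a polynomial $f(x,y)$ such that:*

*(a) $f$ has degree at most $k(2J+1)$ and exactly $J(k-1)+1$ K–T points on $\mathcal B_2$, all of which are strict local minima;*

*(b) $f(x,y^2)$ has degree at most $2k(J+1)$ and exactly $2J(k-1)+1$ critical points in $\mathbb R^2$, all with positive definite Hessian.*

*Proof.* Choose distinct points $a_1,\dots,a_J\in(-1,1)$, and put $s(x):=\prod_j(x-a_j)$ and $t(x):=s(x)^2$. Let $b(x)$ be the polynomial of degree at most $J-1$ with $b(a_j)s'(a_j)=2(a_j+2)$ for all $j$. Define

$$p_0(v):=\int_0^v\prod_{i=1}^{k-1}\Big(1-\frac \xi i\Big)d\xi,\qquad p_1(v):=v\prod_{i=1}^{k-2}\Big(1-\frac v{i+1/2}\Big),\qquad p_2(v):=(1+v)^{k-2}-1.$$

These polynomials vanish at $0$ and have degrees $k$, $k-1$ and $k-2$. The function $\tau:=-p_1/(2p_2)$ extends smoothly to $[0,\infty)$. The critical points of $p_0$ are $i=1,\dots,k-1$, and

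$$\operatorname{sign}p_0''(i)=\operatorname{sign}\tau(i)=(-1)^i. \tag{8}$$

For $K>0$ and $\eta\in[0,1]$ we set

$$\Phi(x,v):=p_0(v)+t(x)p_1(v)+Kt(x)^2p_2(v)+\eta\big[(x+2)^2+b(x)s(x)\big(p_0'(v)-1\big)\big],$$

$$f(x,y):=\Phi\big(x,t(x)y\big).$$

The degree bounds follow because $t(x)y$ and $t(x)y^2$ have degrees $2J+1$ and $2J+2$. We shall take $K$ large and then $\eta>0$ small.

First we locate the critical points of $\Phi$ in the half-plane $v\ge0$. Put $w:=1+v$. Since $k$ is odd, the leading coefficient of $p_0'$ is positive. Also, $|bs|$ is bounded by a multiple of $1+t$. So there are $\alpha,C>0$, independent of $K$ and $\eta$, such that

$$\Phi_v\ge3\alpha w^{k-1}-C-C(1+t)w^{k-2}+Kt^2w^{k-3}.$$

For a suitable $C_1$, also independent of $K$ and $\eta$, we have

$$Ctw^{k-2}\le\frac K2t^2w^{k-3}+\frac{C^2}{2K}w^{k-1},\qquad C+Cw^{k-2}\le\alpha w^{k-1}+C_1.$$

Hence, for $K\ge C^2/(2\alpha)$,

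$$\Phi_v(x,v)\ge\alpha(1+v)^{k-1}+\tfrac K2t(x)^2-C_1\qquad(x\in\mathbb R,\ v\ge0). \tag{9}$$

Thus the critical points lie in a compact set independent of $\eta$. They satisfy $v<\bar v$ for some $\bar v>k$ independent of $K$ and $\eta$. For large $K$, (9) also shows that

$$\Phi_v(x,v)>0\ \text{ for all }v\ge0,\quad\text{if }x\in\{-2,-1,1\}\text{ or }s'(x)=0, \tag{10}$$

because $t$ is positive at these finitely many points.

Now let $\eta=0$. Then $\Phi_v(x,0)\ge1$, so every critical point has $v>0$. We can write

$$\Phi=\rho(v)+Kp_2(v)\Big(t(x)-\frac{\tau(v)}K\Big)^2,\qquad\rho:=p_0-\frac{p_2\tau^2}K. \tag{11}$$

By (10) and (11), a critical point satisfies $s(x)=0$ or $t(x)=\tau(v)/K>0$.

In the first case we obtain exactly the points $(a_j,i)$, with $1\le i\le k-1$. The Hessian there is diagonal, with the nonzero entries $t''(a_j)p_1(i)$ and $p_0''(i)$.

In the second case the remaining condition is $\rho'(v)=0$. As $K\to\infty$, the function $\rho$ tends to $p_0$ in $C^2[0,\bar v]$. So for large $K$ it has exactly $k-1$ critical points $v_i$ in this interval, and $v_i\to i$. By (8), we have $\tau(v_i)>0$ exactly when $i$ is even, and then $\rho''(v_i)>0$.

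For each of these $(k-1)/2$ indices and for large $K$, the equation $s(x)^2=\tau(v_i)/K$ has $2J$ simple roots in $(-1,1)$, two near each $a_j$. It has no others, since its degree is $2J$. We obtain $J(k-1)$ critical points, and by (11) their Hessians are positive definite. We now fix $K$.

For $\eta=0$ all the critical points are nondegenerate and have $v>0$. By (9) and the implicit function theorem, for small $\eta>0$ there is exactly one critical point near each of them, of the same type, and there are no others with $v\ge0$.

The points $(a_j,i)$ do not move. Indeed, the $v$-derivative of the bracket multiplying $\eta$ vanishes there, and its $x$-derivative equals $2(a_j+2)-b(a_j)s'(a_j)=0$. Consequently the only critical points of $\Phi$ with $v\ge0$ and $s(x)\ne0$ are $J(k-1)$ nondegenerate minima in $(-1,1)\times(0,\infty)$.

We return to $f$. Where $s(x)\ne0$, the map $(x,y)\mapsto(x,t(x)y)$ is a diffeomorphism which preserves the sign of the second coordinate. Since $\Phi(x,0)=\eta(x+2)^2$ and $t(a_j)=t'(a_j)=0$, we have

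$$f_x(x,y)=2\eta(x+2)\qquad\text{if }y=0\text{ or }s(x)=0. \tag{12}$$

Hence the critical points of $f$ in $\mathbb R\times(0,\infty)$ are exactly $J(k-1)$ nondegenerate minima, all interior to $\mathcal B_2$.

On the sides $x=\pm1$ of $\mathcal B_2$ we have $f_y>0$ by (10). On the side $y=0$ we have $f_x>0$ by (12). So the only K–T point on the boundary is $(-1,0)$, and it is a strict local minimum. This proves (a).

Each interior minimum gives two nondegenerate minima of $f(x,y^2)$, and there are no other critical points with $y\neq0$. By (12), the only critical point with $y=0$ is $(-2,0)$. Its Hessian is diagonal, with entries $2\eta$ and $2f_y(-2,0)$, and the latter is positive by (10). This proves (b). □

We can now state the main result of this section.

THEOREM 4. *If $k,l\ge3$ are odd and $(\sqrt l-\sqrt k)^2\le3/2$, in particular if $k=l$, then*

$$M_2(kl)=1+\tfrac12(k-1)(l-1).$$

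*Moreover, as $d\to\infty$,*

$$M_2(d)=\tfrac d2-\sqrt d+O(d^{1/4}).$$

*Proof.* Proposition 6(a), with $l=2J+1$, shows that $M_2(kl)\ge1+\frac12(k-1)(l-1)$ for all odd $k,l\ge3$. By Theorem 3,

$$M_2(kl)-1<\tfrac12kl+\tfrac34-\sqrt{kl}=\tfrac12(k-1)(l-1)+\tfrac12(\sqrt l-\sqrt k)^2+\tfrac14 .$$

The first assertion follows because $\frac12(k-1)(l-1)$ is an integer.

For large $d$, let $a:=\lceil\sqrt d\,\rceil$, and let $b$ be the least integer with $b\ge\sqrt{a^2-d}$ and $a+b$ odd. Then $b<\sqrt{a^2-d}+2=O(d^{1/4})$. The odd numbers $k:=a-b$ and $l:=a+b$ satisfy

$$d-O(d^{1/4})\le kl\le d,\qquad k+l\le2\sqrt d+2. \tag{13}$$

Hence $M_2(d)\ge M_2(kl)\ge d/2-\sqrt d-O(d^{1/4})$. Theorem 3 gives the opposite inequality. □

COROLLARY 2. *Let $N(d)$ be the largest number of critical points of a polynomial of degree at most $d$ on $\mathbb R^2$ whose critical points are all strict local minima. Then*

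$$d-2\sqrt{2d}-O(d^{1/4})\le N(d)\le\max\{1,d-3\}.$$

*Proof.* The critical points are finitely many by Theorem 1, and each has index $1$. So the upper bound is Durfee's Theorem D. For the lower bound, choose $k$ and $l$ as in (13), with $\lfloor d/2\rfloor$ in place of $d$. Proposition 6(b), with $J=l-1$, gives $2(k-1)(l-1)+1$ minima in degree at most $2kl\le d$. □

Two questions are not settled here. For $n\ge3$ we have found the order of $M_n(d)$ but not a sharp constant. Also, Theorem 3 uses the bounds on $x$, so it does not show that a loss of order $\sqrt d$ is necessary in Corollary 2.

## Appendix

We state here the published results used above.

THEOREM A ([14, Chapter 1, §7]). *Let $f$ be a smooth function on a smooth submanifold of $\mathbb R^n$. For almost every $a\in\mathbb R^n$, all the critical points of $f(x)+a'x$ on the submanifold are nondegenerate.*

THEOREM B (two-homogeneous Bézout theorem [15]). *Consider $n+r$ polynomial equations in $(x,\lambda)\in\mathbb C^n\times\mathbb C^r$, the $i$-th having degree at most $a_i$ in $x$ and at most $b_i$ in $\lambda$. The number of nonsingular solutions does not exceed the coefficient of $\alpha^n\beta^r$ in $\prod_i(a_i\alpha+b_i\beta)$.*

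THEOREM C (cell decomposition [16, Chapters 3 and 7]). *Let $E\subseteq\mathbb R^2$ be semialgebraic, and suppose that $\{x:(x,y)\in E\}$ is finite for all large $y$. Then, for some $R_0$, the set $E\cap\{y>R_0\}$ is a disjoint union of finitely many graphs $x=\xi_i(y)$ of $C^1$ functions on $(R_0,\infty)$.*

THEOREM D ([8]). *If a real polynomial of degree $d$ in two variables has isolated critical points, the sum of the indices of its gradient at these points is at most $\max\{1,d-3\}$.*
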